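# Component-wise self-adaptive step sizes for the split equality problem: a sharp threshold and a Brownian limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian, Shi and Chen stated their split self-adaptive algorithm in a joint form and in a component-wise form. The two are not equivalent, and we study the dynamics of the second, first without constraints. Suppose that $AA^*$ and $BB^*$ are invertible with condition numbers at most $\kappa$. For all sufficiently large $\kappa$, a constant relaxation parameter $\rho\in(0,1)$ solves every such equation $Ax=By$ in Hilbert spaces, from every initial point, if and only if $\rho<8\kappa/(\kappa+1)^2$. Next suppose that $x,y$ are scalars with linearly independent coefficient vectors. For every prescribed relaxation sequence in a compact subinterval of $(0,1/2)$ and a uniformly random initial residual direction, the rescaled logarithm of the residual norm converges to Brownian motion. Almost every orbit is then unbounded, although it passes every residual stopping test. Almost everywhere nonconvergence persists under interval constraints that contain the solution in their interiors.

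**Keywords:** split equality problem; self-adaptive step size; condition number; Blaschke product; invariance principle

## 1 Introduction

Many inverse problems ask for a point of one convex set whose image under a linear operator lies in another. This is the split feasibility problem of Censor and Elfving [1]. Byrne's CQ-algorithm [2] solves it with a step size that depends on the operator norm. López *et al.* [3] removed this dependence with a step of Polyak type [4], and Tang *et al.* [5] introduced a splitting version of that step.

Moudafi [6] introduced the split equality problem, for which Dong *et al.* [7] gave norm-free step sizes. Its multiple-sets form is

$$\text{find } x\in\bigcap_i C_i,\quad y\in\bigcap_i Q_i\quad\text{such that } Ax=By. \tag{1.1}$$

Here $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators between real Hilbert spaces, and $C_i,Q_i$ are finitely many closed convex sets. Given weights $\alpha_i>0$, put

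$$\mathcal E_C(x)=\frac{\sum_i\alpha_i\|P_{C_i}x-x\|^2}{\|\sum_i\alpha_i(P_{C_i}x-x)\|^2}\sum_i\alpha_i(P_{C_i}x-x).$$

Write $w=(x,y)$, $G=[A,-B]$ and $r^k=Gw^k$. Tian, Shi and Chen [8] proposed the iteration

$$w^{k+1}=w^k+\rho_1^k\mathcal E_{C\times Q}(w^k)-\rho_2^k\frac{\|r^k\|^2}{\|G^*r^k\|^2}G^*r^k, \tag{1.2}$$

with $\rho_1^k,\rho_2^k$ in a compact subinterval of $(0,1)$. They gave its component-wise form as

$$\begin{cases}x^{k+1}=x^k+\rho_1^k\mathcal E_C(x^k)-\rho_2^k\dfrac{\|r^k\|^2}{\|A^*r^k\|^2}A^*r^k,\\[2mm] y^{k+1}=y^k+\rho_1^k\mathcal E_Q(y^k)+\rho_2^k\dfrac{\|r^k\|^2}{\|B^*r^k\|^2}B^*r^k.\end{cases} \tag{1.3}$$

These iterations are different. The convergence proof in [8] concerns (1.2), while the tables there report on (1.3). The second iteration has an attraction of its own: without constraints, its residuals do not depend on the units chosen separately for $x$ and $y$.

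In this paper we ask what the two separate step sizes do to the residual. For surjective $A,B$ we find the largest safe relaxation parameter in terms of a bound $\kappa$ on the condition numbers of $AA^*$ and $BB^*$. The answer is exact for large $\kappa$, and within a factor of two for every $\kappa$. For two scalar unknowns with independent coefficient vectors, and parameters bounded away from the endpoints of $(0,1/2)$, we show that the logarithm of the residual norm has zero drift and diffuses.

The closest earlier result that we know is due to Omiya *et al.* [9, Proposition D.2], who rule out a uniform one-step distance bound for randomized coordinate Polyak steps. Orabona and D'Orazio [10] prove instability of Polyak steps when the optimal value is underestimated; here that value is exact. Pronzato *et al.* [11] discuss chaotic directions in relaxed steepest descent, a method that still converges. Limit theorems for iterates of inner functions appear in [12–14], and we use the martingale method of Gordin [15] in the sequential form of Conze and Raugi [16]. To our knowledge, the threshold and the diffusion of the residual are new.

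Section 2 collects the lemmas. Section 3 contains the theorems and their proofs. Section 4 works out two examples, and Section 5 concludes.

## 2 Preliminaries

A term of (1.3) whose quotient is $0/0$ is read as zero. If $r^k\ne0$ but $A^*r^k=0$ or $B^*r^k=0$, the step is undefined. We write $\rho_k=\rho_2^k$, and all parameter sequences are prescribed in advance. The problem is *unconstrained* if $C_i=H_1$ and $Q_i=H_2$ for all $i$. In that case

$$r^{k+1}=r^k-\rho_k\|r^k\|^2\sum_{j=1}^2\frac{M_jr^k}{\langle M_jr^k,r^k\rangle},\qquad M_1=AA^*,\quad M_2=BB^*. \tag{2.1}$$

Multiplying either $M_j$ by a positive number does not change (2.1).

For $\kappa\ge1$, put

$$h=\frac{\kappa+1}{2\sqrt\kappa},\qquad \tau=\frac{\kappa-1}{2\sqrt\kappa},\qquad\text{so that } h^2=1+\tau^2.$$

For a self-adjoint $M$ with $I\le M\le\kappa I$ and a unit vector $u$, put

$$m(u)=\langle Mu,u\rangle,\qquad p(u)=\frac{Mu}{m(u)}-u,\qquad g(u)=\frac{\sqrt{(m(u)-1)(\kappa-m(u))}}{m(u)}.$$

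Note that $p(u)\perp u$. For $0<\Gamma<\pi$, put

$$K(\Gamma)=\cot\Gamma+\sqrt{\cot^2\Gamma+h^2},\qquad \eta(\Gamma)=\sqrt{1+\tau^2\sin^2\Gamma}-\tau\sin\Gamma.$$

The function $K$ is decreasing, and

$$(K(\Gamma)-\tau)\sin\Gamma=\cos\Gamma+\eta(\Gamma). \tag{2.2}$$

The bound $\|p(u)\|\le\tau$ below is a form of the Kantorovich inequality [17]. Part (iii) is a two-point refinement of it.

**Lemma 2.1** *Let $\kappa>1$, let $u,e$ be orthonormal, and let $v=u\cos\Gamma-e\sin\Gamma$ with $0<\Gamma<\pi/2$. Put $P=\langle p(u),e\rangle$. Then*

(i) $\|p(u)\|\le g(u)\le\min\{\tau,\sqrt{\kappa/m(u)}\}$;

(ii) $\sqrt{m(v)}\ge2P\sin\Gamma-1$;

(iii) $g(v)\le K(\Gamma)-P+\nu\,(g(u)-P)$ *whenever* $\displaystyle\nu\ge\frac{\eta(\Gamma)+\sin\Gamma\tan\Gamma}{\eta(\Gamma)+\cos\Gamma}$.

*Proof* Part (i) follows from $M^2\le(\kappa+1)M-\kappa I$ and the definition of $g$.

Write $m=m(u)$ and $m'=m(v)$. The Cauchy–Schwarz inequality for $M-I$ gives

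$$mP\sin\Gamma=(m-1)\cos\Gamma-\langle(M-I)u,v\rangle\le(m-1)\cos\Gamma+\sqrt{(m-1)(m'-1)}. \tag{2.3}$$

Since $(s^2+ss')/(1+s^2)\le\frac12(1+\sqrt{1+s'^2})$ for real $s,s'$, part (ii) follows.

For (iii), write $m=1+(\kappa-1)\sin^2\psi$ and $\tan\alpha=\sqrt\kappa\tan\psi$, with $\psi,\alpha\in[0,\pi/2]$. Define $\psi',\alpha'$ from $m'$ in the same way, and put $\Gamma'=\psi+\psi'$. Then

$$g(u)=\frac{(\kappa-1)\sin\psi\cos\psi}{m}=\tau\sin2\alpha.$$

If $\Gamma'\in\{0,\pi\}$, then $g(u)=g(v)=P=0$ and (iii) is clear. Otherwise put $T=\tau\cos(\alpha-\alpha')$ and $S=g(u)+g(v)$. We have

$$S=2T\sin(\alpha+\alpha'),\qquad \cot\Gamma'=\frac{T+h\cos(\alpha+\alpha')}{\sin(\alpha+\alpha')}.$$

Hence $S^2-2S\cot\Gamma'=h^2-(h+2T\cos(\alpha+\alpha'))^2\le h^2$, and so

$$g(u)+g(v)\le K(\Gamma'). \tag{2.4}$$

If $\Gamma'\ge\Gamma$, this proves (iii), because $P\le g(u)$.

Let $\Gamma'<\Gamma$, and write $\sin\Gamma=(1+t)\sin\Gamma'$ with $t>0$. In (2.3), use $\cos\Gamma\le\cos\Gamma'$ and the identity $\sin\psi\cos\Gamma'+\sin\psi'=\cos\psi\sin\Gamma'$. This gives $P\le g(u)/(1+t)$. It therefore suffices to show that

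$$g(v)+\chi g(u)\le K(\Gamma),\qquad \chi=\frac{1-\nu t}{1+t}<1.$$

For $\chi\le0$ this follows from $g(v)\le\tau\le K(\Gamma)$. For $\chi>0$, note that

$$\eta(\Gamma')\le(1+t)\eta(\Gamma),\qquad \cos\Gamma'\le\cos\Gamma+t\sin\Gamma\tan\Gamma.$$

Thus $\cos\Gamma'+\eta(\Gamma')\le(1+\nu t)(\cos\Gamma+\eta(\Gamma))$. By (2.4), $g(v)\le\tau$ and (2.2),

$$g(v)+\chi g(u)\le\tau+\chi(K(\Gamma')-\tau)\le\tau+(1-\nu^2t^2)(K(\Gamma)-\tau)\le K(\Gamma).\qquad\square$$

Next, equip the unit circle with normalized arc length. Let $\mathcal H_0$ be the space of functions in the Hardy space $H^2$ that vanish at $0$. For $D\in\mathcal H_0$ we have

$$\|\operatorname{Re}D\|_2=\|\operatorname{Im}D\|_2,\qquad \|D\|_4\le C\|\operatorname{Im}D\|_4, \tag{2.5}$$

the latter by the theorem of M. Riesz [18].

A finite Blaschke product $f$ with $f(0)=0$ preserves arc length. The adjoint of the isometry $\phi\mapsto\phi\circ f$ of $L^2$ is

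$$L_f\phi(\zeta)=\sum_{f(\xi)=\zeta}\frac{\phi(\xi)}{|f'(\xi)|}.$$

Composition with $f$ preserves $\mathcal H_0^\perp=\overline{H^2}$, so $L_f$ preserves $\mathcal H_0$.

We write $\operatorname{var}$ for essential total variation on the circle. By Helly's theorem, a set of mean-zero functions with uniformly bounded variation is relatively compact in $L^4$. The next lemma is standard in substance [16, 19, 20].

**Lemma 2.2** *Let $f_\rho$ be Blaschke products of degree three that fix $0$ and depend continuously on $\rho$ in a compact interval. There are $C$ and $\vartheta<1$ such that*

$$\operatorname{var}(L_F\phi)\le C\vartheta^n\operatorname{var}\phi$$

*for every composition $F$ of $n$ of these maps and every real mean-zero $\phi$.*

*Proof* On the circle, $|f_\rho'|$ equals $1$ plus two Poisson kernels. Hence $|f_\rho'|\ge\Lambda>1$ uniformly in $\rho$. In the angular coordinate, the chain rule bounds $|F''|/|F'|^2$ independently of $n$. Therefore

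$$\operatorname{var}(L_F\phi)\le\operatorname{var}(\phi/|F'|)\le\Lambda^{-n}\operatorname{var}\phi+C\|\phi\|_1. \tag{2.6}$$

Take compositions $F_n$ whose lengths tend to infinity, and mean-zero $\phi_n$ with $\operatorname{var}\phi_n\le1$. By the Schwarz lemma and compactness, $F_n\to0$ on $|\zeta|\le1/2$. Thus the powers $F_n^j$ tend weakly to zero in $L^2$ for each integer $j\ne0$. Both $\{\phi_n\}$ and $\{L_{F_n}\phi_n\}$ are relatively compact in $L^2$, and

$$\int (L_{F_n}\phi_n)\,\zeta^j=\int\phi_nF_n^j\to0\quad\text{for every integer } j.$$

So $\|L_{F_n}\phi_n\|_2\to0$. A second application of (2.6) shows that all sufficiently long compositions halve the variation of mean-zero functions. The lemma follows by iteration. $\square$

**Lemma 2.3** (McLeish [21]) *Let $X_{n,k}$ be a martingale difference array, and let $k_n(t)$, $0\le t\le1$, be nondecreasing, right-continuous, integer-valued functions. Suppose that $\max_k|X_{n,k}|\to0$ in $L^2$, and that $\sum_{k\le k_n(t)}X_{n,k}^2\to t$ in probability for each $t$. Then $\sum_{k\le k_n(t)}X_{n,k}$ converges in law to standard Brownian motion in the Skorokhod space $D[0,1]$.*

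## 3 Main results

**Theorem 3.1** *Consider (1.3) on unconstrained problems for which $AA^*$ and $BB^*$ are invertible with condition numbers at most $\kappa$.*

(i) *If $0<\inf\rho_k\le\sup\rho_k<4\kappa/(\kappa+1)^2$, then every orbit converges in norm, at a linear rate, to a solution.*

(ii) *If $\rho_k\equiv\rho\in(0,1)$ and $\rho\ge8\kappa/(\kappa+1)^2$, there is such a problem, with $2\times2$ matrices, having an orbit whose residual norm is a positive constant.*

(iii) *There is an absolute constant $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$ and $\rho_k\equiv\rho$ with*

$$0<\rho<\frac{8\kappa}{(\kappa+1)^2},$$

*then every orbit converges in norm, at a linear rate, to a solution.*

*Proof* In (2.1) we may assume that $I\le M_j\le\kappa I$. Let $m_j,p_j,g_j$ be the functions associated with $M_j$. Put $u_k=r^k/\|r^k\|$ and $\bar p_k=\frac12(p_1(u_k)+p_2(u_k))$. Then

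$$r^{k+1}=\|r^k\|\big((1-2\rho_k)u_k-2\rho_k\bar p_k\big). \tag{3.1}$$

Since $A^*$ and $B^*$ are bounded below, $\|w^{k+1}-w^k\|\le C\|r^k\|$. For (i) and (iii) it is thus enough to prove

$$\|r^n\|\le Ce^{-cn}\|r^0\| \tag{3.2}$$

with $C,c>0$ independent of $r^0$.

(i) Since $\|\bar p_k\|\le\tau$, (3.1) gives $\|r^{k+1}\|^2\le(1-4\rho_k(1-\rho_kh^2))\|r^k\|^2$. This implies (3.2).

(ii) Choose unit vectors $u,v\in\mathbb R^2$ with $\langle u,v\rangle=\gamma:=1-2\rho$. Choose $s,t>0$ with $s+t=1$ and $st=1/(8+4\gamma)$, which is possible because $\gamma>-1$. Define a symmetric $M_1$ by

$$\langle M_1u,u\rangle=1/s,\qquad\langle M_1v,v\rangle=1/t,\qquad\langle M_1u,v\rangle=-2,$$

and define $M_2$ by interchanging $s$ and $t$. Both matrices satisfy

$$\operatorname{tr}M_j=\frac{1/(st)+4\gamma}{1-\gamma^2}=\frac4\rho,\qquad \det M_j=\frac{1/(st)-4}{1-\gamma^2}=\frac2\rho.$$

They are positive definite. Their common condition number $\kappa'$ satisfies $(\kappa'+1)^2/\kappa'=8/\rho$, so $\kappa'\le\kappa$.

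Take $A=M_1^{1/2}$, $B=M_2^{1/2}$ and $r^0=u$. By (2.1), $\langle r^1,u\rangle=\gamma$ and $\langle r^1,v\rangle=\gamma+2\rho(s+t)=1$. Hence $r^1=v$, and by symmetry $r^2=u$.

(iii) Since $\rho<8/\kappa_0$, it suffices to treat $\rho$ below an absolute constant. Increasing $\kappa$ if necessary, we arrange that

$$\rho h^2=2(1-\delta),\qquad 0<\delta\le\rho.$$

Below, $o(1)$ refers to $\rho\to0$ and is uniform in all other data. Put

$$b=\sqrt{\frac{1-\rho}{\rho}},\qquad\beta=\frac{1-2\rho}{2-2\rho},\qquad d_k=\frac{\|\bar p_k\|}{b},\qquad q_k=\frac{g_1(u_k)+g_2(u_k)}{2b}.$$

Let $\Gamma_k$ be the angle between $u_k$ and $u_{k+1}$. By (3.1),

$$\frac{\|r^{k+1}\|^2}{\|r^k\|^2}=1+4\rho(1-\rho)(d_k^2-1),\qquad b\tan\Gamma_k=\frac{d_k}{\beta}. \tag{3.3}$$

We have $\beta=\frac12+o(1)$, $\tau/b=\sqrt2+o(1)$ and $\sqrt\kappa/b=2\sqrt2+o(1)$. Lemma 2.1(i) gives

$$d_k\le q_k\le\sqrt2+o(1),\qquad q_k\le(\sqrt2+o(1))\sum_{j=1}^2m_j(u_k)^{-1/2}. \tag{3.4}$$

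When $d_k>0$, Lemma 2.1 applies to each $M_j$ with $u=u_k$, $v=u_{k+1}$ and $e=\bar p_k/\|\bar p_k\|$. The corresponding numbers $P_j$ satisfy $P_1+P_2=2bd_k$.

Steps with $d_k>1$ increase the residual. To show that other steps compensate for them, we use the nondecreasing function

$$W(q)=\begin{cases}-5/8,&q\le1/2,\\ 5(q-1)/4,&1/2\le q\le1,\\ (q-1)/4,&q\ge1.\end{cases}$$

By (3.4), $W(q_l)\le(\sqrt2-1)/4+o(1)<0.104$ for all $l$. We claim that for each $k$ there is $n\in\{1,2,3\}$ with

$$\Delta_n:=\sum_{l=k}^{k+n-1}(d_l^2-1)+W(q_{k+n})-W(q_k)\le-\frac\delta8. \tag{3.5}$$

Write $d=d_k$ and $q=q_k$.

*Case 1: $d\le3/4$.* On this range $d^2-1-W(d)\le-1/8$. Since $W(q)\ge W(d)$, we get $\Delta_1<-0.02$.

*Case 2: $3/4\le d\le9/8$.* Here $\Gamma_k=o(1)$ and $\tau\sin\Gamma_k=2\sqrt2\,d+o(1)$. Thus $\eta(\Gamma_k)\le\sqrt{5.5}-\sqrt{4.5}+o(1)<0.23$, and Lemma 2.1(iii) holds with $\nu=1/5$. Average it over $j$, and use $\cot\Gamma_k=b\beta/d$ and $h^2/b^2=4(1-\beta)(1-\delta)$. This yields

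$$q_{k+1}\le\Psi(d)-\frac\delta2+\frac{q-d}5,\qquad \Psi(d)=\frac\beta d+\sqrt{\frac{\beta^2}{d^2}+4(1-\beta)}-d.$$

The function $\Psi$ is convex and decreasing, it exceeds $3/4$ on the present range, and $\Psi(1)=1$ exactly. The slopes of $W$ on $[1/2,\infty)$ lie between $1/4$ and $5/4$. Therefore

$$W(q_{k+1})\le W(\Psi(d))-\frac\delta8+\frac{q-d}4,\qquad W(q)\ge W(d)+\frac{q-d}4.$$

It follows that

$$\Delta_1\le\big[d^2-1+W(\Psi(d))-W(d)\big]-\delta/8.$$

The bracket vanishes at $d=1$ and is convex on each of $[3/4,1]$ and $[1,9/8]$. For $\beta=1/2$, its values at $3/4$ and $9/8$ are less than $-0.004$ and $-0.013$, respectively. These values stay negative for small $\rho$. So the bracket is nonpositive, and (3.5) holds.

*Case 3: $d\ge9/8$.* Put

$$S_j=2P_j\sin\Gamma_k-1,\qquad U=4\sqrt2\,d-1,\qquad V=8d^2-4\sqrt2\,d-1.$$

Then $S_1+S_2=U+V+o(1)$, and $S_j\le U+o(1)$ because $P_j\le\tau$. Hence $S_j\ge V-o(1)>2$. By Lemma 2.1(ii), $m_j(u_{k+1})^{1/2}\ge S_j$. Now (3.4) and the convexity of $1/S$ give

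$$d_{k+1}\le\Theta(d)+o(1),\qquad\Theta(d)=\sqrt2\Big(\frac1U+\frac1V\Big).$$

The function $\Theta$ is positive, decreasing and convex for $d\ge9/8$. Consequently

$$\Phi(d)=d^2+\Theta(d)^2-2+\frac{\sqrt2-d}4$$

is convex. Since $W(q)\ge(d-1)/4$, we have

$$\Delta_2\le\Phi(d)+o(1),\qquad\Delta_3\le\Phi(d)+d_{k+2}^2-1+o(1).$$

Direct evaluation gives $\Phi(9/8)<-0.05$, $\Phi(1.32)<-0.006$ and $\Phi(\sqrt2)=8/49$. Thus (3.5) holds with $n=2$ if $d\le1.32$.

If $d>1.32$, then $S_j\ge5.47$ and $S_1+S_2\ge11.93$. The function $m_j^{1/2}$ is $\sqrt\kappa$-Lipschitz, and

$$\sqrt\kappa\,\|u_{k+2}-u_{k+1}\|\le\sqrt\kappa\,\Gamma_{k+1}\le4\sqrt2\,\Theta(1.32)+o(1)<2.7,$$

because $\Theta(1.32)<0.4772$. Hence $m_j(u_{k+2})^{1/2}\ge S_j-2.7$, and (3.4) gives

$$d_{k+2}\le\sqrt2\Big(\frac1{2.77}+\frac1{3.76}\Big)+o(1)<0.89.$$

Therefore $\Delta_3\le8/49+0.89^2-1+o(1)<-0.04$. This proves (3.5).

Divide the iteration into consecutive blocks that satisfy (3.5). Since $d_k$ and $W(q_k)$ are bounded, $\sum_{l<n}(d_l^2-1)\le C-\delta n/24$. Together with (3.3) and $1+t\le e^t$, this gives (3.2). $\square$

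We now turn to operators that are not surjective. By the *scalar problem* we mean $H_1=H_2=\mathbb R$, $Ax=xa_1$ and $By=ya_2$, where $a_1,a_2\in H_3$ are linearly independent. Its only solution is $w=0$, and $\|Gw\|$ is equivalent to $\|w\|$.

**Theorem 3.2** *Apply (1.3) to the unconstrained scalar problem, with $\{\rho_k\}$ contained in a compact subinterval of $(0,1/2)$.*

(i) *Let $r^0$ be uniformly distributed on the unit circle of $\operatorname{span}\{a_1,a_2\}$. Then $\mathbb E\log\|r^n\|=0$ for every $n$. Moreover, there are numbers $0=s_0\le s_1\le\cdots$, with $s_n^2\asymp n$ as $n\to\infty$, such that*

$$s_n^{-1}\log\|r^{k_n(t)}\|,\qquad k_n(t)=\max\{k\le n:s_k^2\le ts_n^2\},$$

*converges in law in $D[0,1]$ to standard Brownian motion. If $\rho_k$ is constant, the same limit holds for $(\sigma\sqrt n)^{-1}\log\|r^{\lfloor nt\rfloor}\|$, for some $\sigma>0$.*

(ii) *For almost every $w^0\in\mathbb R^2$, the orbit is well defined and*

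$$\liminf_{n\to\infty}\frac{\log\|r^n\|}{\sqrt n}=-\infty,\qquad\limsup_{n\to\infty}\frac{\log\|r^n\|}{\sqrt n}=+\infty.$$

*Proof* First we describe the dynamics of the direction. Identify $\operatorname{span}\{a_1,a_2\}$ isometrically with $\mathbb C$. Put $\zeta_k=\overline{r^k}/r^k$ and $\xi_j=-\bar a_j/a_j$, so that $\xi_1\ne\xi_2$. Using $\langle a,r\rangle=(\bar ar+a\bar r)/2$, we rewrite (2.1) as

$$r^{k+1}=r^k\varphi_k(\zeta_k),\qquad\varphi_k(\zeta)=1-2\rho_k+\rho_k\sum_{j=1}^2\frac{\xi_j+\zeta}{\xi_j-\zeta}. \tag{3.6}$$

The sum is a rational function of degree two. It has positive real part in the disc and is purely imaginary on the circle. It follows that

$$\zeta_{k+1}=f_k(\zeta_k),\qquad f_k(\zeta)=\zeta\,\frac{2(1-2\rho_k)-\varphi_k(\zeta)}{\varphi_k(\zeta)}.$$

Because $1-2\rho_k>0$, the map $f_k$ is a Blaschke product of degree three. It satisfies $f_k(0)=0$ and $f_k(\xi_j)=-\xi_j$. Every $\zeta_k$ is therefore uniformly distributed. In particular, almost every orbit avoids $\xi_1,\xi_2$ and is well defined.

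Let $\ell_k=\log\varphi_k$, with the principal branch. Since $\operatorname{Re}\varphi_k>0$ and $\varphi_k(0)=1$, we have $\ell_k\in\mathcal H_0$. Hence

$$\log\|r^n\|=\sum_{k<n}\operatorname{Re}\ell_k(\zeta_k)$$

has mean zero. On the circle, $\operatorname{Im}\ell_k$ decreases continuously from $\pi/2$ to $-\pi/2$ along each arc between $\xi_1$ and $\xi_2$, and it jumps by $\pi$ at these two points. Its variation is $4\pi$.

Next we extract a martingale. Write $L_k=L_{f_k}$, and define elements of $\mathcal H_0$ by

$$R_0=0,\qquad R_{k+1}=L_k(\ell_k+R_k),\qquad D_k=\ell_k+R_k-R_{k+1}\circ f_k.$$

By Lemma 2.2, $\operatorname{var}(\operatorname{Im}R_k)\le C_0$ for all $k$. The variations of $\operatorname{Im}D_k$ are then bounded too. By (2.5), both $\{R_k\}$ and $\{D_k\}$ are relatively compact in $L^4$. With $X_k=\operatorname{Re}D_k(\zeta_k)$, we have

$$\log\|r^n\|=\sum_{k<n}X_k+\operatorname{Re}R_n(\zeta_n). \tag{3.7}$$

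Since $L_kD_k=0$, we have $\mathbb E[X_k\mid\zeta_{k+1}]=0$. So the $X_k$ are reverse martingale differences. Put

$$s_n^2=\sum_{k<n}\mathbb EX_k^2=\sum_{k<n}\|\operatorname{Im}D_k\|_2^2.$$

Now we show that $s_n^2\asymp n$. The upper bound is clear. Fix $N$ with $2^{N-2}\pi>C_0$. It suffices to prove that $\inf_l(s_{l+N}^2-s_l^2)>0$.

Suppose not. Choose a sequence of indices $l$ along which these differences tend to zero, the parameters $\rho_l,\dots,\rho_{l+N-1}$ converge, and $\operatorname{Im}R_{l+j}\to\phi_j$ in $L^2$ for $0\le j\le N$. Then $\operatorname{var}\phi_j\le C_0$. Let $\tilde\ell_j,\tilde f_j$ correspond to the limiting parameters. The composition isometries depend strongly continuously on the parameter, so

$$\operatorname{Im}\tilde\ell_j+\phi_j=\phi_{j+1}\circ\tilde f_j\quad\text{a.e.},\qquad 0\le j<N.$$

Let $J_j(\zeta)$ be the jump of $\phi_j$ at $\zeta$. Comparing essential one-sided limits gives, at every point $\zeta$,

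$$J_{j+1}(\tilde f_j(\zeta))=J_j(\zeta)+\pi\mathbf 1_{\{\xi_1,\xi_2\}}(\zeta).$$

Taking $j=N-1$ and $\zeta=\xi_1$, we see that $\phi_N$ or $\phi_{N-1}$ has a jump of modulus at least $\pi/2$. Each point has three preimages under $\tilde f_j$. At most one of them lies in $\{\xi_1,\xi_2\}$, because $\tilde f_j(\xi_1)\ne\tilde f_j(\xi_2)$. Thus the number of jumps of modulus at least $\pi/2$ at least doubles from $\phi_{j+1}$ to $\phi_j$. This gives $\operatorname{var}\phi_0\ge2^{N-2}\pi>C_0$, a contradiction.

We can now prove (i). By Lemma 2.2 and approximation,

$$\sup_k\|L_{k+n-1}\cdots L_k\phi\|_2\to0\qquad(n\to\infty), \tag{3.8}$$

uniformly on compact sets of mean-zero functions $\phi\in L^2$. Apply this to the functions $(\operatorname{Re}D_k)^2-\mathbb EX_k^2$. It shows that $\operatorname{Cov}(X_k^2,X_{k+n}^2)\to0$ uniformly in $k$. Hence

$$\Big\|\sum_{k\in I}(X_k^2-\mathbb EX_k^2)\Big\|_2=o(n)$$

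uniformly over intervals $I\subset[0,n)$. Also, $\max_{k\le n}(|X_k|+|R_k(\zeta_k)|)$ has $L^4$ norm $O(n^{1/4})$.

Lemma 2.3 therefore applies to $X_{n-1}/s_n,\dots,X_0/s_n$, with time measured by accumulated variance. If $\mathcal B$ is a Brownian motion, so is $\mathcal B(1)-\mathcal B(1-t)$. Reversing time and using (3.7) gives the stated limit. For constant $\rho_k$, Lemma 2.2 and (2.5) show that $R_k$ and $D_k$ converge in $L^2$. Then $s_n^2/n\to\sigma^2>0$, which completes (i).

Finally, the $\sigma$-field of events that are functions of $\zeta_k$ for every $k$ is trivial. Indeed, if $\mathbf 1_E(\zeta_0)=\mathbf 1_{E_k}(\zeta_k)$ for all $k$, then (3.8) gives

$$\mathbb P(E)-\mathbb P(E)^2=\int_{E_k}L_{k-1}\cdots L_0(\mathbf 1_E-\mathbb P(E))\to0.$$

For each $c$, the event $\{\limsup n^{-1/2}\log\|r^n\|\ge c\}$ belongs to this $\sigma$-field. By (i) and Fatou's lemma it has positive probability, so it has probability one. The lower limit is treated in the same way. Since (2.1) is homogeneous, (ii) follows. $\square$

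The stopping test used in [8] is $\|r^k\|<\epsilon$. Let $N_\epsilon$ be the first index at which it is met.

**Corollary 3.3** *In Theorem 3.2(i), let $\rho_k$ be constant. Then $N_\epsilon$ is almost surely finite. As $\epsilon\to0$, the ratio $N_\epsilon/\log^2\epsilon$ converges in law to $1/(\sigma^2Z^2)$, where $Z$ is standard normal.*

*Proof* Finiteness follows from Theorem 3.2(ii). By Theorem 3.2(i) and the reflection principle,

$$\mathbb P(N_\epsilon\le t\log^2\epsilon)\to\mathbb P\Big(\min_{s\le t}\sigma\mathcal B(s)\le-1\Big)=\mathbb P\big(\sigma\sqrt t\,|Z|\ge1\big).\qquad\square$$

For constant parameters above $1/2$, the residual grows instead of diffusing.

**Proposition 3.4** *Apply (1.3) to the unconstrained scalar problem with $\rho_k\equiv\rho\in(1/2,1)$. Let $\theta\in(0,\pi/2]$ be the angle between the lines $\mathbb Ra_1$ and $\mathbb Ra_2$. For almost every $w^0$, we have $\|r^{k+1}\|/\|r^k\|\to1/\cos\theta\in(1,\infty]$.*

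*Proof* Choose coordinates in which the two lines have directions $(\cos\frac\theta2,\pm\sin\frac\theta2)$. Write $r=(s,t)$, $z=t^2/s^2$, $c=\tan^2\frac\theta2$ and $\omega=2\rho$. A step of (2.1) multiplies $s$ and $t$, respectively, by

$$-\frac{\omega-1+(\omega+c)z}{1-cz}\qquad\text{and}\qquad\frac{1+\omega c+(\omega-1)cz}{1-cz}. \tag{3.9}$$

Outside countably many lines of initial points, the orbit is well defined and $0<z<\infty$ throughout. The induced map on $\log z$ has derivative

$$1+\frac{2(\omega-1)cz}{1+\omega c+(\omega-1)cz}-\frac{2(\omega+c)z}{\omega-1+(\omega+c)z}\in(-1,1).$$

The value $z_*=(2-\omega+\omega c)/(\omega+2c-\omega c)$ is fixed, so $z_k\to z_*$. As $z\to z_*$, the moduli of both factors in (3.9) tend to $(1+c)/(1-c)=1/\cos\theta$. $\square$

We now restore the constraints. The parameters $\rho_1^k\in(0,1)$ and the weights $\alpha_i>0$ are arbitrary.

**Corollary 3.5** *Suppose that (1.1) has a solution $\bar w$ in the interior of every $C_i\times Q_i$.*

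(i) *If $A,B$ and $\{\rho_k\}$ are as in Theorem 3.1(i) or (iii), then (1.3) converges linearly to a solution from every point sufficiently close to $\bar w$.*

(ii) *For the scalar problem, with $\{\rho_k\}$ as in Theorem 3.2 or Proposition 3.4, almost every orbit of (1.3) is well defined and does not converge.*

*Proof* (i) By (3.2), the unconstrained orbit has length at most $C\|w^0-\bar w\|$. If $w^0$ is close to $\bar w$, this orbit stays inside all the constraint sets, so it is also the constrained orbit.

(ii) Consider the independent linear forms $u=A^*r$ and $v=-B^*r$ in $(x,y)$. Then $\|r\|^2=xu+yv$. Finitely many open rectangles cover the plane up to a null set, and on each of them a step of (1.3) has the form

$$(x,y)\mapsto\big(e_1(x)-\rho_k\,yv/u,\ \ e_2(y)-\rho_k\,xu/v\big).$$

Here $e_1,e_2$ are rational functions. They have no pole at $0$, because the active interval endpoints are nonzero and have a common sign.

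The Jacobian of this rational map is not identically zero. In the coordinates $(u,y)$, the coefficient of its double pole along $u=0$ is $\rho_kyv\,e_2'(y)$. This settles the case of nonconstant $e_2$, and the case of nonconstant $e_1$ is symmetric. If both are constant, note that $yv/u$ and $xu/v$ have product $xy$, while their quotient is a nonconstant function of $y/x$. These two functions are independent. Hence preimages of null sets under each step are null, and almost every orbit is well defined.

An orbit tending to $0$ obeys (2.1) from some index $l$ on. By Theorem 3.2, applied to the shifted parameters, or by Proposition 3.4, its point $w^l$ lies in a fixed null set depending on $l$. The initial points of such orbits therefore form a null set.

Suppose finally that $w^k\to w\ne0$. At $w$ we have $xu+yv>0$, say $xu>0$. Since $x\,\mathcal E_C(x)\le0$ everywhere, (1.3) shows that $x^k(x^{k+1}-x^k)$ is eventually bounded above by a negative constant. This contradicts convergence. $\square$

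## 4 Numerical examples

The numbers in this section come from the formulas above, not from simulation.

**Example 4.1** Let $Ax=(x,0)$, $By=(0,-y)$ and $\rho_k\equiv1/4$, without constraints. Then $G=I$, and the joint iteration (1.2) is $w^{k+1}=\frac34w^k$. The component-wise iteration is

$$x\mapsto x-\frac{x^2+y^2}{4x},\qquad y\mapsto y-\frac{x^2+y^2}{4y}.$$

Here $\varphi(\zeta)=1/(1-\zeta^2)$, $f(\zeta)=-\zeta^3$ and $\ell(\zeta)=\sum_{j\ge1}\zeta^{2j}/j$. Increments of $\log\|r^k\|$ that are $n$ steps apart have covariance $3^{-n}\pi^2/12$. Summing over all lags gives $\sigma^2=\pi^2/6$. Table 1 shows the heavy tail of the limiting stopping time, whose mean is infinite.

**Table 1** Quantiles of the limit law of $N_\epsilon/\log^2\epsilon$ in Example 4.1

| Level | 0.5 | 0.9 | 0.99 |
|---|---|---|---|
| Quantile (rounded) | 1.34 | 38.5 | 3870 |

**Example 4.2** Take $\rho=0.1$, the value used in [8]. The matrices $M_j$ in the proof of Theorem 3.1(ii) have eigenvalues $20\pm\sqrt{380}$. Thus $A$ and $B$ are invertible with condition number about $8.83$, and yet (1.3) has an orbit whose residual alternates forever between two unit vectors.

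## 5 Conclusions

The component-wise step sizes need no operator norms, but their safe range depends on condition numbers. For unconstrained problems with surjective operators, the exact threshold for a constant parameter is $8\kappa/(\kappa+1)^2$ once $\kappa$ is large. For the unconstrained scalar problem, parameters in a compact subinterval of $(0,1/2)$ make the logarithm of the residual norm diffuse, so passing a stopping test is no evidence of convergence. The convergence theorem of [8] for the joint form (1.2) is unaffected.

We have not computed $\kappa_0$, and for $\kappa<\kappa_0$ we determine the threshold only within a factor of two. General rank-deficient problems with blocks of higher dimension, including the sizes tested in [8], are not covered by our theorems.
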